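# A Short Proof of the Fast Johnson–Lindenstrauss Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Johnson–Lindenstrauss Transform of Ailon and Chazelle multiplies a vector by random signs, a Walsh–Hadamard matrix, and a sparse Gaussian matrix. Their main theorem says that, with probability at least 2/3, it maps $n$ given vectors of $\ell_2^d$ into $\ell_1^k$ or $\ell_2^k$ quickly and with relative error $\varepsilon$, where $k=O(\varepsilon^{-2}\log n)$. We give a short, self-contained proof for both target norms, with the same matrices, the same running time, and the same standing assumptions ($d$ is a power of two and $k<d\le n$).

The main observation is that the squared Euclidean length of the output is distributed as a rescaled random sample of the squared entries of a rank-one matrix. Both factors of that matrix have small coordinates, so the usual estimate for sampling applies. For $\varepsilon\le 1/64$, the same approach gives a short proof of the sharper Euclidean sparsity bound of Fandina, Høgsgaard, and Larsen.

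## 1. INTRODUCTION

Many geometric algorithms look at their input only through distances. Such an algorithm can be run on a low-dimensional image of the data, provided that the image has nearly the right distances and is cheap to compute. Johnson and Lindenstrauss [12] showed that a random linear map meets the first requirement in a dimension logarithmic in the number of points.

The reason is easiest to see for a matrix of independent standard Gaussians [11]. Such a matrix sends any unit vector to a standard Gaussian vector $g$, and the length of $g$ is sharply concentrated. But the matrix is dense, so applying it is slow. Ailon and Chazelle [2, 3] found that most of its entries can be erased if the input is first spread over all coordinates by a randomized Fourier transform. The resulting map is the Fast Johnson–Lindenstrauss Transform (FJLT).

This article shows that the FJLT can be analyzed with little more effort than the dense Gaussian matrix. The bounds we obtain are known; our contribution is their proof.

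### 1.1. A brief history of the proof

We use the following notation.

- $X$ is the input, a set of $n$ vectors in $\mathbb R^d$.
- $k$ is the target dimension, and $p\in\{1,2\}$ specifies the target norm.
- $\varepsilon\in(0,1)$ is the permitted relative error.
- $q$ is the probability that a given entry of the sparse matrix is nonzero.

Once the spread-out input and the positions of the nonzero entries are fixed, the output coordinates are independent Gaussians with some variances $V_1,\dots,V_k$. Ailon and Chazelle study these variances by reducing, through convexity on a polytope, to an extremal input for which they are scaled binomials. For $p=1$ they bound all moments and sum a series. For $p=2$ they show that every variance is within a factor of two of its mean and that the sum of the variances is concentrated. They then estimate the tails of a weighted chi-square variable. Das, Das Gupta, and Goswami [7] have recently tracked the constants through the Euclidean argument.

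Matoušek [13] gave a simpler analysis for sparse matrices of random signs, extending the construction of Achlioptas [1]. He shows that each output coordinate has a subgaussian tail up to a threshold, truncates it there, and appeals to a concentration theorem for squares of subgaussian variables. Garivier and Pilliat [10] give an elementary Euclidean treatment of general sparse subgaussian matrices. Their bounds cost either a factor $\varepsilon^{-2}$ in $q$ or extra logarithms in $k$. Fandina, Høgsgaard, and Larsen [9] return to the original matrix and lower $q$ for $p=2$. They too condition on the variances, and their main technical work is a tail bound for $\sum_i V_i^2$.

### 1.2. The technique: fix the Gaussians first

Let $u$ be the spread-out input, a unit vector, and let $b_{ij}$ indicate the nonzero entries of the sparse matrix. As in [2, 9], the output is distributed as $(\sqrt{V_i}\,g_i)_{i\le k}$, where $g$ is a standard Gaussian vector independent of the $b_{ij}$. Its squared length is

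$$
\frac1q\sum_{i,j} b_{ij}\,(g_iu_j)^2 .
$$

Those proofs now fix the $b_{ij}$. We fix $g$ instead. The sum becomes the ordinary sampling estimate of $\sum_{i,j}(g_iu_j)^2=\|g\|_2^2$, which is the squared length that the dense matrix would have produced. Sampling is accurate when no single term is large. Here $g_i^2=O(\log n)$ and $u_j^2=O(d^{-1}\log n)$, so a density of order $d^{-1}\log^2 n$ makes every term at most 1. This is exactly the density of the FJLT, with one logarithm coming from each factor.

Thus the Euclidean case needs no estimate on the $V_i$ at all, no truncated variables, and no inequality for weighted quadratic forms. The $\ell_1$ case needs only the mean and one exponential moment of an output coordinate, and each takes one line. The polytope and the binomial moments disappear from both cases.

The ingredients are standard. Lemma 1 below is a form of Bernstein's inequality [6, Chapter 2]. Sampling the coordinates of a spread-out vector is the basis of the subsampled variant of the FJLT [5, Section 7.1.1]. Integrating over a Gaussian variable last is a familiar device for subgaussian squares [10, Section 2.1]. Controlling $\mathbf E\sqrt{V_i}$ by the variance of $V_i$ is Ailon and Chazelle's idea. What we have not seen elsewhere is the analysis of the sparse Gaussian matrix as a sample from the rank-one array $(g_iu_j)$.

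## 2. THE DETAILS OF THE PROOF

We first recall the transform, and then prove that it has low distortion and is fast to apply.

### 2.1. Setting up $\Phi$

As in [3], we assume throughout that $d$ is a power of two and that $k<d\le n$. Fix any constants $c\ge 640$ and $c'\ge1$, and put

$$
L=4\ln(8n),\qquad k=\lceil c\,\varepsilon^{-2}L\rceil,\qquad q=\min\Big\{\frac{c'\varepsilon^{p-2}L^p}{d},\,1\Big\}. \tag{1}
$$

Since $L=\Theta(\log n)$, these are the parameters of [3] with the constants made explicit. The transform is $\Phi=PHD$, where all random choices are independent:

- $P$ is $k\times d$, with $P_{ij}=q^{-1/2}b_{ij}r_{ij}$. Here $r_{ij}\sim N(0,1)$, and $b_{ij}$ equals 1 with probability $q$ and 0 otherwise.
- $H$ is the normalized $d\times d$ Walsh–Hadamard matrix. It is orthogonal, has entries $\pm d^{-1/2}$, and can be applied in $O(d\log d)$ operations.
- $D$ is a $d\times d$ diagonal matrix of uniform random signs.

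**The FJLT Lemma** (Ailon and Chazelle). *Let $X$ be a set of $n$ vectors in $\mathbb R^d$, let $0<\varepsilon<1$ and $p\in\{1,2\}$, and draw $\Phi$ as above. With probability at least $2/3$, both of the following hold.*

1. *Every $x\in X$ satisfies*
$$
(1-\varepsilon)\,\alpha_p\|x\|_2\le\|\Phi x\|_p\le(1+\varepsilon)\,\alpha_p\|x\|_2 ,
$$
*where $\alpha_1=k\sqrt{2/\pi}$ and $\alpha_2=\sqrt k$.*

2. *The number of operations needed to apply $\Phi$ to a vector is*
$$
O\big(d\log d+\min\{d\,\varepsilon^{-2}\log n,\ \varepsilon^{p-4}\log^{p+1}n\}\big).
$$

### 2.2. Why $\Phi$ works

We shall discard a number of bad events, each of probability at most

$$
\delta=2e^{-L/2}=\frac1{32n^2}.
$$

One inequality serves both norms and both tails.

**Lemma 1.** *Let $S=\sum_iW_i$ be a finite sum of independent nonnegative random variables, and suppose that $\sum_i\mathbf E[e^{W_i}-1-W_i]\le M<\infty$. Then, for $0<t\le2M$,*

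$$
\Pr\big[\,|S-\mathbf ES|>t\,\big]\le2e^{-t^2/(4M)}.
$$

*Proof:* For $|\lambda|\le1$ and $z\ge0$, comparing power series gives $e^{\lambda z}\le1+\lambda z+\lambda^2(e^z-1-z)$. Take expectations, use $1+a\le e^a$, and multiply over $i$ to get $\mathbf Ee^{\lambda(S-\mathbf ES)}\le e^{\lambda^2M}$. Now apply Markov's inequality with $\lambda=\pm t/(2M)$. ∎

In this section we need only $M=5k$ and $t=\varepsilon k/8$. Then $t^2/(4M)=\varepsilon^2k/1280\ge L/2$, so

$$
\sum_i\mathbf E[e^{W_i}-1]\le5k\quad\Longrightarrow\quad\Pr\big[\,|S-\mathbf ES|>\varepsilon k/8\,\big]\le\delta. \tag{2}
$$

To check the hypothesis of (2), we shall use $e^z-1\le2z$ for $0\le z\le1$.

Fix a nonzero $x\in X$, scaled so that $\|x\|_2=1$. Then $u=HDx$ is also a unit vector. Each $\xi=\sqrt d\,u_j$ is a sum $\sum_l\pm x_l$ with independent uniform signs, so $\mathbf Ee^{\lambda\xi}=\prod_l\cosh(\lambda x_l)\le e^{\lambda^2/2}$. A standard Gaussian $\xi$ satisfies the same bound. For either kind of variable, Markov's inequality with $\lambda=\pm\sqrt s$ gives

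$$
\Pr[\xi^2>s]\le2e^{-s/2}\qquad(s>0). \tag{3}
$$

Hence, except with probability $d\delta$, we have $u_j^2\le L/d$ for all $j$. Fix a $D$ for which this holds, and define

$$
w_j=u_j^2/q,\qquad V_i=\sum_jb_{ij}w_j,\qquad\text{so that}\qquad \mathbf EV_i=\sum_jqw_j=1 .
$$

Given the $b_{ij}$, the coordinates of $y=\Phi x=Pu$ are independent centered Gaussians with variances $V_i$. We treat one $x$ at a time, so only the distribution of $y$ matters, and we may take

$$
y_i=\sqrt{V_i}\,g_i ,
$$

where $g$ is a standard Gaussian vector in $\mathbb R^k$, independent of the $b_{ij}$. The $y_i$ are independent and identically distributed.

**The $\ell_1$ case:** By (1), either $w_j\le\varepsilon$ for all $j$, or $q=1$ and $w_j=u_j^2$. In both cases $w_j\le1$ and $\operatorname{Var}V_i=(1-q)\sum_jqw_j^2\le\varepsilon$. Since $\mathbf EV_i=1$,

$$
1-\mathbf E\sqrt{V_i}=\tfrac12\,\mathbf E\big(\sqrt{V_i}-1\big)^2\le\tfrac12\,\mathbf E(V_i-1)^2\le\varepsilon/2 .
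$$

So $\mathbf E\|y\|_1=\alpha_1\mathbf E\sqrt{V_1}$ lies between $(1-\varepsilon/2)\alpha_1$ and $\alpha_1$. Next, because $y_i$ is symmetric,

$$
\mathbf Ee^{|y_i|}\le2\,\mathbf Ee^{y_i}=2\,\mathbf Ee^{V_i/2}=2\prod_j\big(1+q(e^{w_j/2}-1)\big)\le2\prod_j(1+qw_j)\le2e<6 .
$$

Thus (2) applies to $W_i=|y_i|$. Except with probability $\delta$, the norm $\|y\|_1$ is within $\varepsilon k/8\le\varepsilon\alpha_1/2$ of its mean, and therefore within $\varepsilon\alpha_1$ of $\alpha_1$.

**The $\ell_2$ case:** Apply (3) to each $g_i$, and apply (2) to $W_i=g_i^2/4$, for which $\mathbf Ee^{W_i}=\sqrt2$. Except with probability $(k+1)\delta$,

$$
\max_i g_i^2\le L\qquad\text{and}\qquad\big|\,\|g\|_2^2-k\,\big|\le\varepsilon k/2 .
$$

Fix such a $g$. If $q=1$, then $y=g$. Otherwise (1) gives $w_j\le1/L$, so

$$
\|y\|_2^2=\sum_{i,j}b_{ij}\,w_j\,g_i^2
$$

is a sum of $kd$ independent variables with values in $[0,1]$, and its mean is $\|g\|_2^2$. The sum in the hypothesis of (2) is then at most $2\|g\|_2^2\le3k$. Hence $\|y\|_2^2$ is within $\varepsilon k/8$ of $\|g\|_2^2$, except with probability $\delta$. In either case $\|y\|_2^2$ is within $\varepsilon k$ of $k$, which puts $\|y\|_2$ within $\varepsilon\alpha_2$ of $\alpha_2$.

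For either $p$, a union bound over $X$ shows that the first assertion fails with probability at most $n(d+k+2)\delta\le3n^2\delta=3/32$.

**Running time:** Applying $HD$ takes $O(d\log d)$ operations. Applying $P$ takes $O(k+|P|)$, where $|P|$ counts its nonzero entries. Since $\mathbf E|P|=kdq$, Markov's inequality shows that, except with probability $1/5$,

$$
|P|\le5kdq=O\big(\min\{d\,\varepsilon^{-2}\log n,\ \varepsilon^{p-4}\log^{p+1}n\}\big).
$$

As $3/32+1/5<1/3$, the FJLT Lemma is proved. ∎

*Remark:* The distortion argument used $k<d\le n$ only to count the bad events. For arbitrary $k$ and $L>0$, with $q$ as in (1), it bounds the failure probability for one vector by $2(d+k)e^{-L/2}+4e^{-\varepsilon^2k/1280}$.

## 3. APPLICATIONS

### 3.1. A sparser matrix in the Euclidean case

Fixing the Gaussians first also yields the improved density of Fandina, Høgsgaard, and Larsen [9, Theorem 1], without their tail bounds for $\max_iV_i$ and $\sum_iV_i^2$. For this refinement we do use a truncation, as Matoušek [13] does, but we apply it to $g_i$ rather than to $y_i$.

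**Theorem 2** (Fandina, Høgsgaard, and Larsen). *Let $0<\varepsilon\le1/64$. Keep the assumptions of Section 2.1 and its values of $L$ and $k$, but let $q\le 1$ be any number with*

$$
q\ge\max\Big\{\frac Ld,\ \min\Big\{8\varepsilon,\ \frac{4\varepsilon L^2}{d\ln(1/\varepsilon)}\Big\}\Big\}.
$$

*With probability at least $29/32$, every $x\in X$ satisfies $\big|\,\|\Phi x\|_2^2-k\|x\|_2^2\,\big|\le\varepsilon k\|x\|_2^2$.*

*Proof:* Fix $x$ and $D$ as in Section 2.2, so that $w:=\max_jw_j\le L/(qd)\le1$. The inequality $e^z-1\le ze^z$ gives, for $s\ge0$,

$$
\mathbf Ee^{sV_i}=\prod_j\big(1+q(e^{sw_j}-1)\big)\le\exp(se^{sw}). \tag{4}
$$

Put $h_i=\min\{g_i^2,L\}$ and $W_i=\varepsilon h_iV_i$. We claim that

$$
\mathbf E[e^{2W_i}\mid g_i]\le e^{h_i/4}.
$$

If $q\ge8\varepsilon$, this follows from $V_i\le1/q$. Otherwise $q\ge4\varepsilon L^2/(d\ln(1/\varepsilon))$, and we use (4) with $s=2\varepsilon h_i$. Then $sw\le2\varepsilon L^2/(qd)\le\frac12\ln(1/\varepsilon)$, so $se^{sw}\le2\sqrt\varepsilon\,h_i\le h_i/4$. This proves the claim, and hence $\mathbf Ee^{2W_i}\le\mathbf Ee^{g_i^2/4}=\sqrt2$.

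Since $z^4\le5e^z$ for $z\ge0$, taking $s=1$ in (4) gives $\mathbf EV_i^4\le5e^e<80$. Also $\mathbf Eh_i^4\le\mathbf Eg_i^8=105$. By Cauchy–Schwarz and the independence of $h_i$ and $V_i$,

$$
\mathbf E[e^{W_i}-1-W_i]\le\tfrac12\,\mathbf E[W_i^2e^{W_i}]\le\tfrac12\big(80\cdot105\,\varepsilon^4\cdot\sqrt2\big)^{1/2}\le80\,\varepsilon^2 .
$$

Apply Lemma 1 with $M=80\varepsilon^2k$ and $t=\varepsilon^2k/2$. Again $t^2/(4M)=\varepsilon^2k/1280$, so $\sum_ih_iV_i$ is within $\varepsilon k/2$ of $k\,\mathbf Eh_1$, except with probability $\delta$. By (3), and because $n>k>1/\varepsilon$,

$$
0\le1-\mathbf Eh_1=\int_L^\infty\Pr[g_1^2>s]\,ds\le2\delta\le\varepsilon/2 .
$$

Finally, $\sum_ih_iV_i=\|y\|_2^2$ except with probability $k\delta$. Including the choice of $D$, the failure probability over all of $X$ is at most $n(d+k+1)\delta\le3/32$. ∎

### 3.2. Distances and nearest neighbors

To preserve all pairwise distances in $X$, double $L$ and define $k$ and $q$ accordingly, still assuming $k<d\le n$. The proofs above are unchanged, with $\delta=2(8n)^{-4}$. Each of the fewer than $n^2$ differences of points fails with probability at most $3n\delta$. So the distortion guarantee of the FJLT Lemma, and likewise that of Theorem 2, holds for all differences with probability at least $1-1/n$.

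For nearest neighbor searching, fix a query $z$ independently of $\Phi$ and apply the FJLT Lemma to the $n$ vectors $x-z$, $x\in X$. With probability at least $2/3$, any $x$ minimizing $\|\Phi x-\Phi z\|_p$ is a $\frac{1+\varepsilon}{1-\varepsilon}$-approximate Euclidean nearest neighbor of $z$. Data structures that exploit this reduction are described in [2, 11].

## 4. BEYOND GAUSSIAN ENTRIES

For $p=2$, small $\varepsilon$, and $k=\Theta(\varepsilon^{-2}\log n)$, there is little left to gain from this matrix. A lower bound in [9, Theorem 2] shows that the density in Section 3.1 is optimal up to a constant if every fixed vector must be preserved with failure probability polynomially small in $n$. Different constructions are faster in some ranges of the parameters; see [4] for $\ell_2$ and [8] for $\ell_1$.

Our distortion argument uses only two properties of $H$: it is orthogonal, and its entries have magnitude $d^{-1/2}$. It relies more heavily on $P$, because the factorization $y_i=\sqrt{V_i}\,g_i$ requires Gaussian entries. It therefore does not cover the sparse sign matrices of [13] or the subgaussian matrices of [10]. It would be interesting to know whether they admit an equally direct reduction to sampling.
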